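# A sharp limit on network disturbance decoupling in lightly loaded genetic circuits with fixed gain ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genes that share ribosomes perturb one another, and a small-RNA feedback controller in each gene can attenuate this effect. Qian and Del Vecchio proved that such controllers decouple a circuit with admissible references when two parameters are small: the inverse gain $\varepsilon$ and the ratio $\nu$ of RNA lifetime to protein lifetime. For three identical genes that do not regulate each other, they argued that the condition on $\nu$ is superfluous. We show that it is needed. Consider any $N\ge2$ controlled genes without mutual regulation, with gains in fixed ratios and references in fixed ratios. If the references are small enough, then for every $\nu\in(0,1]$ and all small $\varepsilon/\nu$, the circuit has a periodic solution whose relative amplitude is at least a constant times $\nu$. For small $\varepsilon$, its worst-case decoupling error has exact order $\varepsilon+\nu$. For two genes with equal gains and an open set of references, oscillations of order $\nu$ persist from an open set of initial states. Some restriction on the gain ratios is essential, because sufficiently separated gains decouple these circuits at every fixed $\nu$.

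## I. Introduction

The genes of a genetic circuit draw on one pool of ribosomes. When one gene is transcribed more, the others are translated less, whether or not the designer connected them [2], [3]. One remedy equips every gene with a feedback loop in which its protein induces a small RNA (sRNA) that annihilates its mRNA [4], [5]. This loop is a leaky form of antithetic integral control [6], [7]. It attenuates a constant disturbance when its gain $1/\varepsilon$ is large.

Qian and Del Vecchio [1] gave conditions under which this property passes from the subsystems to the circuit, for all initial states. They call the resulting property *network disturbance decoupling* (NDD). Their guarantee needs the lifetime ratio $\nu$ to lie below a threshold that depends on $\varepsilon$ and on the tolerance $\mu$. For a circuit without prescribed interactions, they argue from local stability that $\nu$ plays no role [1, Sec. VI-C].

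Global results without timescale separation remain scarce, as a recent survey notes [8]. Boundedness has been proved for a class of single antithetic loops [9]. Global stability is known for a leak-free loop around a first-order linear plant [10], whereas a second plant stage can cause oscillations [6], [11]. To our knowledge, no earlier result shows that the condition on $\nu$ in [1] is needed.

Here we determine how far that condition can be weakened. For circuits without prescribed interactions, it suffices that $\nu$ be below a constant multiple of $\mu$, independently of $\varepsilon$. When the gains have fixed ratios and the load is light, a bound of this form is also necessary. The obstruction is an oscillation sustained by ribosome competition. At high gain, each gene is translated in short bursts. Overlapping bursts exchange energy, and a suitable sequence of overlaps leaves every gene with more energy than it started with.

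Several ideas come from other fields. Continuing orbits from a singular chain of collisions follows the anti-integrable method [12], [13]. Gaining a fixed factor of energy per loop resembles exponential Fermi acceleration [14]. Our stable orbit arises from symmetry breaking in a reversible system, a known source of attractors [15], [16]. Our upper bound is a workload estimate of the kind used for processor-sharing queues [17].

Section II recalls the example of [1], and Section III states the problem. Section IV constructs periodic solutions for all $N\ge2$. Section V obtains oscillations from an open set of initial states. Section VI derives the exact order of the error and returns to the example. Lemmas are proved in the Appendix.

## II. Motivating example

In the model of [1, Sec. VI], subsystem $i$ consists of an mRNA $m_i$, an sRNA $s_i$ and a protein $p_i$:

$$
\begin{aligned}
\nu\dot m_i&=(r_i-\lambda_im_is_i)/\varepsilon_i-\delta m_i,\\
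\nu\dot s_i&=(\beta_ip_i-\lambda_im_is_i)/\varepsilon_i-\delta s_i,\\
\dot p_i&=\alpha_i\frac{m_i/\kappa_i}{1+m_i/\kappa_i+w_i}-\delta p_i .
\end{aligned}\tag{1}
$$

All parameters are positive. The set point of $p_i$ is $r_i/\beta_i$, and $w_i=\sum_{j\ne i}m_j/\kappa_j$ is the ribosome demand of the other subsystems. Throughout this paper the references $r_i$ are constant, so there are no prescribed interactions.

The first example in [1] has three identical subsystems, with $\varepsilon_i=\varepsilon$, $r_i=r_0$, $\alpha_i=100$ and $\lambda_i=\beta_i=\kappa_i=\delta=1$. For $0<r_0<100/3$, Proposition 1 of [1] gives NDD when $\varepsilon$ and $\nu$ are both small. The equilibrium is reported there to be locally stable for every $\nu>0$, and the simulated trajectories converge. This suggests that raising the common gain is enough. We will see that, for small $r_0$, some solutions keep an error of order $\nu r_0$ however large the gain becomes.

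## III. Problem formulation

**Notation.** We write $|\cdot|$ for the maximum norm and $y^\pm=\max(\pm y,0)$. A vector is positive if all its entries are. ▽

Measure time in units of $1/\delta$, and set $x_i=\delta p_i/\alpha_i$, $d_i=m_i/\kappa_i$, $c_i=s_i/\kappa_i$, and

$$
\theta_i=\frac{\delta r_i}{\alpha_i\beta_i},\qquad k_i=\frac{\alpha_i\beta_i}{\delta^2\kappa_i\varepsilon_i},\qquad \ell_i=\frac{\delta\lambda_i\kappa_i^2}{\alpha_i\beta_i}.
$$

Then (1) becomes the following system on the nonnegative orthant:

$$
\begin{aligned}
\nu\dot d_i&=k_i(\theta_i-\ell_id_ic_i)-d_i,\\
\nu\dot c_i&=k_i(x_i-\ell_id_ic_i)-c_i,\\
\dot x_i&=u_i-x_i .
\end{aligned}\tag{2}
$$

The *perturbed network* $\mathcal N$ has $u_i=d_i/(1+\sum_jd_j)$. The *nominal network* $\mathcal N_0$ has $u_i=d_i/(1+d_i)$. The *load* is $\Theta=\sum_i\theta_i$, and we always take $\Theta<1$. The positive numbers $\ell_i$ are arbitrary and fixed.

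Let $e_i=\min(d_i,c_i)$. Whenever $x_i\le1$ and $e_i\ge\ell_i^{-1/2}$, we have $\nu\dot e_i\le-e_i$ almost everywhere. Since $0\le u_i\le1$, the set
$$\mathcal D=\{x_i\le1,\ e_i\le\ell_i^{-1/2}\text{ for all }i\}$$
is therefore forward invariant.

We call a solution *complete* if it is defined and bounded on all of $\mathbb R$. Complete solutions lie in $\mathcal D$ and satisfy $d_i,c_i\le k_i$. Every solution is bounded in forward time, so its $\omega$-limit set consists of complete solutions.

**Definition 1** (Decoupling error). Let $x(t)$ and $x^0(t)$ be the outputs of $\mathcal N$ and $\mathcal N_0$ from the same initial state. The decoupling error is
$$\mathcal E=\sup_{\text{initial states}}\ \limsup_{t\to\infty}|x(t)-x^0(t)|.\qquad\triangledown$$

In these units, the $\mu$-NDD property of [1] is the inequality $\mathcal E\le\mu$.

**Assumption 1** (Fixed gain ratios). We have $0<\nu\le1$, and $k_i=\gamma_i/\varepsilon$ for a fixed positive vector $\gamma$. ▽

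A common value $\varepsilon_i=\varepsilon$, as in Section II, gives gains of this form.

**Problem Statement.** Under Assumption 1, find the order of $\mathcal E$ in $\varepsilon$ and $\nu$. In particular, decide whether $\mathcal E\to0$ as $\varepsilon\to0$ with $\nu$ fixed. ▽

Our lower bounds come from solutions that satisfy

$$
\liminf_{t\to\infty}x_i\le(1-a\nu)\theta_i,\qquad \limsup_{t\to\infty}x_i\ge(1+a\nu)\theta_i\qquad\text{for all }i,\tag{3}
$$

with $a>0$ independent of $\varepsilon$ and $\nu$.

## IV. Periodic solutions at light load

### A. Technical background: the relay limit

The variable $z_i=(d_i-c_i)/k_i$ obeys $\nu\dot z_i=\theta_i-x_i-z_i$. Put $b=\nu/(1+\nu)^2\in(0,1/4]$ and $q=z/b$. With primes denoting derivatives in the fast time $(1+\nu)t/\nu$, we obtain the exact relations

$$q''+q'+bq=\theta-u,\tag{4}$$

$$
x_i-\theta_i=-\frac{\nu}{1+\nu}\Big(q_i'+\frac{q_i}{1+\nu}\Big),\qquad d_i=bk_iq_i^++e_i,\qquad c_i=bk_iq_i^-+e_i .\tag{5}
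$$

Under Assumption 1, $bk_i\ge\gamma_i\nu/(4\varepsilon)$.

Consider a sequence of solutions in $\mathcal D$ with $bk_i\to\infty$. Suppose that $q_i$ converges uniformly to a strictly negative function on a compact interval $I$ of fast time. Then

$$\int_Iu_i\to0 .\tag{6}$$

Indeed, eventually $d_i=e_i$ on $I$, and integrating the first equation of (2) gives
$$\ell_i\int_Id_ic_i\le|I|+(1+\nu)\ell_i^{-1/2}/k_i .$$
The right side is bounded, $\min_Ic_i\to\infty$, and $u_i\le d_i$.

Relations (4)–(6) lead to the *relay system*

$$
q''+q'+bq=\theta-U(q),\qquad U_i(q)=\frac{\gamma_iq_i^+}{\sum_j\gamma_jq_j^+},\tag{7}
$$

where $U(q)=0$ if $q\le0$. We allow all $b\in[0,1/4]$.

A $C^1$ solution is *transversal* if every zero of each component is simple and no two components vanish together. Between zeros, such a solution follows a vector field that extends smoothly past both ends of the arc. Hence, on compact intervals, nearby solutions are transversal. Their zeros, and their velocities at those zeros, depend smoothly on initial data and parameters.

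**Definition 2** (Cycle). A cycle is a transversal periodic solution of (7) such that, for every $i$, the component $q_i$ changes sign and $|q_i|+|q_i'|<\theta_i\le1/2$. Its *size* is the least value of $|q_i'|/\theta_i$ over all $i$ and all zeros of $q_i$. Its *multipliers* are the eigenvalues of the derivative of its Poincaré map. It is *nondegenerate* if no multiplier equals $1$, and *stable* if all have modulus below $1$. ▽

**Lemma 1.** Let Assumption 1 hold, and fix $\theta$ and $a>0$. Suppose that for every $b\in[0,1/4]$, system (7) has a nondegenerate cycle of size greater than $2a$. Then there is $\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0\nu$, the network $\mathcal N$ has a periodic solution satisfying (3). If the cycles are stable, then $\varepsilon_0$ can be chosen so that (3) also holds for a nonempty open set of initial states. ▽

To find cycles, we remove the damping by a substitution of Emden–Fowler type. Let $\sigma=e^{t/3}$, with $t$ the fast time, and let $q=9Q/\sigma^2$. Primes on $Q$ denote derivatives in $\sigma$. Then $q'=3Q'/\sigma-6Q/\sigma^2$, and (7) becomes

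$$
Q''+\frac{\chi}{\sigma^2}Q=\theta-U(Q),\qquad \chi=9b-2\in[-2,1/4].\tag{8}
$$

This equation is invariant under $Q\mapsto\Lambda^2Q(\cdot/\Lambda)$, which corresponds to time translation in (7). In particular, $q$ has period $T$ exactly when $Q(\Lambda\sigma)=\Lambda^2Q(\sigma)$ with $\Lambda=e^{T/3}$.

### B. Collisions and flights

Subsystem $i$ is in a *burst* while $Q_i>0$ and in a *flight* while $Q_i<0$. A burst begins with an *entry* and ends with an *exit*. The *speed* at either is $|Q_i'|$.

Near a transversal solution with all subsystems in flight, the times and speeds of the next $N$ entries are local coordinates on the space of solutions of (8). Taken modulo common scaling, they are coordinates on a Poincaré section of (7).

At light load, bursts are short. After rescaling, they obey

$$Q''=-U(Q).\tag{9}$$

A *collision* is a transversal solution of (9) in which each subsystem has exactly one burst. Let $v\in\mathbb R^N$ collect the entry speeds. Let $\tau=(\tau_2,\dots,\tau_N)$ collect the entry times relative to that of subsystem 1, and put $\tau_1=0$. The exit speeds form a function $F(v,\tau)$ that is smooth near the given collision and homogeneous of degree one. The collision is *regular* if
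$$F,\quad \partial F/\partial\tau_2,\quad\dots,\quad\partial F/\partial\tau_N$$
are linearly independent.

The next lemma supplies the energy for the oscillation.

**Lemma 2.** For every $N\ge2$ and positive $\gamma$, there is a compact set $\mathcal K$ of positive vectors with the following property. For some values $\hat\Lambda>1$ arbitrarily close to $1$, three regular collisions carry the speeds along a sequence in $\mathcal K$ of the form
$$\hat v^0\to\hat v^1\to\hat v^2\to\hat v^3=\hat\Lambda\hat v^0.\qquad\triangledown$$

During a flight, $y=Q_i/\theta_i$ satisfies $y''+\chi y/\sigma^2=1$.

**Lemma 3.** The following hold uniformly in $\chi\in[-2,1/4]$.

(i) Let a flight start at time $\sigma$ with $y'=-w$, where $\omega=w/\sigma$ is small. It lasts $2w(1-\chi\omega^2/3+\omega^3f_1)$ and ends with $y'=w(1+\omega^3f_2)$. Here $f_1,f_2$ are smooth in $(\omega,\chi)$ up to $\omega=0$.

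(ii) Let $y$ be reflected elastically at $0$, and let it start at $\sigma^{(0)}\in[1/2,2]$ with speed $W/(2n)$, where $0<W\le1$. Let its $j$-th impact have time $\sigma^{(j)}$ and speed $W_j/(2n)$. There are absolute constants $C_0,n_0$ such that, for $n\ge n_0$ and $j\le n$,
$$|\sigma^{(j)}-\sigma^{(0)}-jW/n|+|W_j-W|\le C_0W^3/n^2 .$$
The first derivatives of both differences with respect to $(\sigma^{(0)},W)$ are $O(n^{-2})$. ▽

### C. Existence of periodic solutions

**Theorem 1.** Let $N\ge2$, let Assumption 1 hold, and let $\vartheta$ be a positive vector. There are $a,\eta_0>0$, depending only on $\gamma$ and $\vartheta$, with the following property. For each $\theta=\eta\vartheta$ with $0<\eta\le\eta_0$, there is $\varepsilon_0>0$ such that $\mathcal N$ has a periodic solution satisfying (3) whenever $0<\nu\le1$ and $0<\varepsilon\le\varepsilon_0\nu$. ▽

*Proof.* We construct the cycles required by Lemma 1.

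*Step 1: the itinerary.* Take three collisions from Lemma 2, with maps $F_m$ and entry times $\hat\tau^m$, for $m=0,1,2$. Put $P=(\hat\Lambda-1)/3$. We take $P\le1/4$, and Step 3 will impose a further bound that depends only on $\mathcal K$ and $\vartheta$.

By the prime number theorem, for each large $n$ we can choose distinct primes $n_i^m$ such that
$$n_i^m/n\to\vartheta_i/(2\hat v_i^{m+1})\qquad(n\to\infty).$$
Collision $m$ will be followed by *leg* $m$, in which subsystem $i$ makes $n_i^m$ flights separated by solitary bursts.

In collision $m$, write the entry times as $\sigma_m+(\eta P/n)\tau_i^m$ and the entry speeds as $(\eta P/n)v_i^m$. Solve (8) through the collision, and then solve it for each subsystem alone through its leg. Let the resulting entry times be $\mathcal T_i^m$ and the resulting entry speeds be $(\eta P/n)\mathcal V_i^m$.

The functions $\mathcal T^m$ and $\mathcal V^m$ extend smoothly to $\eta=0$. To see this, measure time within each burst in units of $\eta P/n$, and $Q$ in units of $(\eta P/n)^2$. Then (8) is a smooth $O(\eta)$ perturbation of (9). The flight equation for $y$ does not contain $\eta$. At $\eta=0$, a collision is the instantaneous map $F_m$ and a solitary burst is an elastic reflection.

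The itinerary closes up when

$$
\mathcal T_i^m=\sigma_{m+1}+(\eta P/n)\tau_i^{m+1},\qquad \mathcal V_i^m=v_i^{m+1}\qquad(m=0,1,2),\tag{10}
$$

where $\sigma_0=1$, $\sigma_3=\Lambda$ and $(v^3,\tau^3)=\Lambda(v^0,\tau^0)$. These are $6N$ equations in the $6N$ unknowns $\sigma_1,\sigma_2,\Lambda$ and $(v^m,\tau^m)_{m=0}^2$.

*Step 2: a solution at $\eta=0$.* Apply Lemma 3(ii) with $n_i^m$ flights and $W=2n_i^mPF_{m,i}/(n\vartheta_i)$. As $n\to\infty$, equations (10) at $\eta=0$ converge locally in $C^1$, uniformly in $\chi$, to

$$
\sigma_m+PF_{m,i}(v^m,\tau^m)/\hat v_i^{m+1}=\sigma_{m+1},\qquad F_m(v^m,\tau^m)=v^{m+1}.\tag{11}
$$

These are solved by $\sigma_m=1+mP$, $v^m=\hat v^m$ and $\tau^m=\hat\tau^m$.

We check that the Jacobian of (11) is invertible there. For a vector in its kernel, put $\xi_m=(\delta\sigma_{m+1}-\delta\sigma_m)/P$. Then $\delta F_m=\delta v^{m+1}=\xi_m\hat v^{m+1}$. Also $\delta v^0=\xi_{-1}\hat v^0$, where $\xi_{-1}=\xi_2-\delta\Lambda/\hat\Lambda$. Homogeneity gives
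$$\delta F_m=\xi_{m-1}F_m+\partial_\tau F_m\,(\delta\tau^m-\xi_{m-1}\hat\tau^m).$$
By regularity, $\xi_m=\xi_{m-1}$ and $\delta\tau^m=\xi_{m-1}\hat\tau^m$. Thus $\xi_2=\xi_{-1}$, so $\delta\Lambda=0$. Since $\delta\Lambda=P(\xi_0+\xi_1+\xi_2)$, the kernel vector vanishes.

Consequently, for large $n$, equations (10) at $\eta=0$ have a nearby solution with invertible Jacobian. It depends continuously on $\chi$.

*Step 3: no unplanned overlaps.* For large $n$, we have $P_m:=\sigma_{m+1}-\sigma_m\ge P/2$ and $W\le2P$. Use Lemma 3(ii) at impact $j$ and at the last impact. It shows that impact $j$ of subsystem $i$ in leg $m$ lies within $16C_0P^3/(n_i^m)^2$ of the point $\sigma_m+jP_m/n_i^m$.

Because the primes are distinct, the interior points of this form for two subsystems $i\ne i'$ are at least $P/(2n_i^mn_{i'}^m)$ apart. The ratios $n_i^m/n_{i'}^m$ are bounded in terms of $\mathcal K$ and $\vartheta$. So if $P$ was chosen small enough, no two subsystems have a common impact inside a leg.

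*Step 4: positive load.* Fix a large $n$. The implicit function theorem and compactness in $\chi$ give a solution of (10) with invertible Jacobian for all $\eta\le\eta_0$ and all $\chi$. Bursts last $O(\eta)$, so by Step 3 those inside the legs do not overlap once $\eta_0$ is small. The pieces therefore form a transversal solution of (8) with $Q(\Lambda\sigma)=\Lambda^2Q(\sigma)$ and $\Lambda>1$.

For $\eta>0$, system (10) is the multiple-shooting form of the fixed-point equation of the Poincaré map. Hence no multiplier equals $1$. Moreover, $|q_i|+|q_i'|=O(\theta_i/n)$, so for $n$ large and $\eta_0$ small we have a nondegenerate cycle and $\Theta<1$.

At a zero of $q_i$ we have $|q_i'|/\theta_i=3|y'|/\sigma$. This is bounded below uniformly in $\eta\le\eta_0$ and $\chi$. Lemma 1 completes the proof. ∎

**Remark 1.** The constant $a$ does not depend on $\eta$. Lowering the load therefore does not remove the relative error in the high-gain limit. ▽

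## V. Oscillations from an open set of initial states

Theorem 1 suffices to rule out NDD, which concerns all initial states. It makes no claim that its periodic solutions attract others. We now construct stable cycles.

### A. A fold in the collision law

Let $N=2$ and $\gamma_1=\gamma_2$. In (9), let subsystem 1 enter at time $0$ with speed $1$, and subsystem 2 at time $\tau$ with speed $\rho$. Denote the exit speeds by $v_i^o$ and the exit times by $t_i^o$. Put
$$\rho^o=v_2^o/v_1^o,\qquad \tau^o=(t_2^o-t_1^o)/v_1^o .$$

**Lemma 4.** There is a collision $(\rho_*,\tau_*)$ at which $M:=\rho^o/\rho$ is a positive integer, $\partial_\tau\rho^o=0$, and
$$
A:=\partial_\rho\rho^o\in(0,M),\quad B:=\tfrac12\partial_\tau^2\rho^o<0,\quad D:=\partial_\tau\tau^o>0,\quad L:=\partial_\tau\log v_1^o>0.\quad\triangledown
$$

Two collisions on opposite sides of this fold can produce the same ratio $\rho^o$ with different speeds $v_1^o$. We will use one of them forward and the other reversed in time.

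### B. Stable cycles

**Theorem 2.** Let $N=2$, and let Assumption 1 hold with $\gamma_1=\gamma_2$. There is an open set of positive vectors $\theta$, with $0$ in its closure, for each of which there are $a,\varepsilon_0>0$ with the following property. Whenever $0<\nu\le1$ and $0<\varepsilon\le\varepsilon_0\nu$, all solutions of $\mathcal N$ from a nonempty open set of initial states satisfy (3). ▽

*Proof.* Write $\theta=(\eta,\eta\vartheta)$, where $\vartheta$ is now a scalar. In this proof, $O(\eta^j)$ means $\eta^j$ times a function that is smooth in all variables up to $\eta=0$.

*Step 1: coordinates.* For a pair of entries or a pair of exits, with times $\sigma_i$ and speeds $v_i$, use the scale-invariant coordinates
$$\rho=v_2/v_1,\qquad \tau=(\sigma_2-\sigma_1)/v_1,\qquad \Omega=v_1/(\eta^2\sigma_1).$$
Scale so that $v_1=1$, and put $t=\sigma-\sigma_1$. Then $1/\sigma=\eta^2\Omega/(1+\eta^2\Omega t)$.

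During a collision, the term containing $\chi$ in (8) is thus $O(\eta^4)$. Without that term, (8) is autonomous and reversible. From now on, $\rho^o,\tau^o,v_1^o$ refer to this autonomous system at load $\theta$. They are $O(\eta)$ perturbations of the functions in Lemma 4.

Consider a leg in which subsystem $i$ makes $n_i$ flights. Its duration per unit speed at $\chi=0$ is
$$P_i=2n_i/\theta_i+2(n_i-1)/(1-\theta_i).$$
By Lemma 3(i), the leg acts as

$$
\begin{aligned}
\rho&\mapsto\rho+O(\eta^3),\\
\tau&\mapsto\tau+P_2\rho-P_1+\tfrac13\chi\eta^2\Omega^2\big(P_1-P_2\rho^3/\vartheta^2\big)+O(\eta^2),\\
\Omega&\mapsto\Omega\big(1-2n_1\eta\Omega+O(\eta^2)\big).
\end{aligned}\tag{12}
$$

*Step 2: the itinerary.* Let $n$ be a large integer, to be fixed in Step 4. One period consists of four parts:

1. a collision near that of Lemma 4;
2. leg I, with $(n_1,n_2)=(Mn,Mn+1)$;
3. a collision near the time reversal of that of Lemma 4;
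4. leg II, with $(n_1,n_2)=(n,Mn+1)$.

Both legs have the same $P_2$. Write $\rho_{\rm I}$ and $\rho_{\rm II}$ for their ratios $P_1/P_2$, and consider the equations

$$
\partial_\tau\rho^o=0,\qquad \rho^o-\rho_{\rm I}=-2\tau^o/P_2,\qquad \rho-\rho_{\rm II}=2\tau/P_2 .\tag{13}
$$

They describe a time-symmetric orbit of the autonomous system through the fold.

At $\eta=0$, we have $\rho_{\rm I}=M\rho_{\rm II}$ and $\rho_{\rm II}=n\vartheta/(Mn+1)$. So (13) is solved by $\rho_*$, $\tau_*$ and $\vartheta_*=\rho_*(Mn+1)/n$. Its Jacobian determinant in $(\rho,\tau,\vartheta)$ is a nonzero multiple of $B(M-A)$. We obtain a smooth branch $(\rho_\eta,\tau_\eta,\vartheta_\eta)$, which does not depend on $\chi$.

*Step 3: the rescaled return map.* Set
$$\vartheta=\vartheta_\eta(1+\eta^2\zeta),\qquad \rho=\rho_\eta+\eta^2X,\qquad \tau=\tau_\eta+\eta Y,$$
and let $K=\lim_{\eta\to0}\eta P_2=2n/\rho_*$.

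Use the same scaling for the deviations at the exit. By Taylor's theorem, the first collision then extends smoothly to $\eta=0$ as the diffeomorphism $(X,Y)\mapsto(AX+BY^2,DY)$. The reversed collision acts by its inverse, conjugated by $Y\mapsto-Y$. By (12) and (13), the return map $(X,Y,\Omega)\mapsto(\bar X,\bar Y,\bar\Omega)$ also extends smoothly to $\eta=0$, where

$$
\begin{aligned}
X_1&=AX+BY^2, &\qquad \tilde Y&=-Y-(K/D)(X_1-X_{\rm I}),\\
\bar X&=(X_1-B\tilde Y^2)/A, & \bar Y&=-\tilde Y+K(\bar X-X_{\rm II}).
\end{aligned}\tag{14}
$$

Here
$$X_{\rm I}=M\rho_*\zeta+\chi\phi_{\rm I}\Omega^2,\qquad X_{\rm II}=\rho_*\zeta+\chi\phi_{\rm II}\Omega^2 .$$
With $v_*$ the value of $v_1^o$ in Lemma 4, the coefficients are
$$\phi_{\rm I}=\frac{M\rho_*v_*^2}{3}\Big(\frac{M^2n^2}{(Mn+1)^2}-1\Big),\qquad \phi_{\rm II}=\frac{\rho_*}{3}\Big(\frac{n^2}{(Mn+1)^2}-1\Big).$$
Both are bounded independently of $n$.

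Over one period, $v_1$ is multiplied by $1+\eta L(Y-\tilde Y)+O(\eta^2)$. The time $\sigma_1$ is multiplied by $\Lambda=1+\eta J\Omega+O(\eta^2)$, where $J=2n(1+Mv_*)$. Hence

$$
\bar\Omega=\Omega\big(1+\eta G+O(\eta^2)\big),\qquad G=L(Y-\tilde Y)-J\Omega .\tag{15}
$$

*Step 4: the fixed point.* Put $Y_0^2=AD/(2B^2K^2)$, and choose $\zeta$ so that $(M-A)\rho_*\zeta=BY_0^2$. This choice does not depend on $\chi$. For frozen $\Omega$, the map (14) has a fixed point given by

$$X=X_{\rm II},\qquad Y=-\tilde Y=\sqrt{Y_0^2+\chi\phi\,\Omega^2},\qquad \phi=(\phi_{\rm I}-A\phi_{\rm II})/B,\tag{16}$$

wherever the radicand is positive.

Let $\kappa=4\chi\phi L^2/J^2$, and fix $n$ so large that $|\kappa|\le1/4$ for all $\chi$. Along (16), $G=2LY-J\Omega$. This vanishes at $Y^2=Y_0^2/(1-\kappa)$ and $\Omega=2LY/J>0$, where
$$dG/d\Omega=-(1-\kappa)J .$$

The Jacobian of (14) in $(X,Y)$ has determinant $1$. At this point, its trace is
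$$2-\frac{4B^2K^2Y^2}{AD}=2-\frac{2}{1-\kappa}\in[-2/3,\,2/5].$$
Its eigenvalues are therefore nonreal. The implicit function theorem now applies to
$$\bar X=X,\qquad \bar Y=Y,\qquad (\bar\Omega-\Omega)/(\eta\Omega)=0 .$$
It yields a fixed point for all small $\eta$, uniformly in $\chi$.

As $\eta\to0$, the solitary bursts of subsystem $i$ shrink to the fractions $j/n_i$ of each leg. Since $n_1$ and $n_2$ are coprime in both legs, these bursts do not overlap for small $\eta$. Also $|q_i|+|q_i'|$ is at most a constant times $\eta\theta_i$. The fixed point is thus a cycle.

*Step 5: stability.* At $\eta=0$, the return map has a simple eigenvalue $1$. Its right eigenvector is tangent to the curve (16), and its left eigenvector is $(0,0,1)$. By (15), it continues to the multiplier
$$\lambda_3=1-(1-\kappa)\eta J\Omega+O(\eta^2).$$

The vector field of (7) has divergence $-2$, and its normal component $q_i'$ is continuous across $\{q_i=0\}$. So the switchings preserve volume, and Liouville's formula gives
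$$\lambda_1\lambda_2\lambda_3=e^{-2T}=\Lambda^{-6}=1-6\eta J\Omega+O(\eta^2).$$
The multipliers $\lambda_1,\lambda_2$ are complex conjugates. Therefore
$$|\lambda_1|^2=|\lambda_2|^2=1-(5+\kappa)\eta J\Omega+O(\eta^2).$$
For small $\eta>0$, the cycle is stable for every $\chi$.

By compactness in $\chi$, these stable cycles persist on a neighborhood of $\theta$, with sizes bounded below. Take the union of these neighborhoods over small $\eta$, and apply Lemma 1. ∎

## VI. Motivating example revisited

### A. The exact order of the decoupling error

The following upper bound holds for all gains and all $\nu>0$.

**Lemma 5.** Every complete solution of $\mathcal N$ or $\mathcal N_0$ satisfies $|z+x-\theta|\le\nu$ and
$$|x-\theta|\le2N\nu+\frac1{\min_ik_i}\Big(\frac{\Theta}{1-\Theta}+\sum_i\frac1{\ell_i}\Big).\qquad\triangledown$$

We also need the fact that a single relay loop cannot oscillate.

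**Lemma 6.** Let $0<\theta<\bar u$ and $b\ge0$ be scalars. Let $q$ solve $q''+q'+bq=\theta-u$ on $\mathbb R$, with $q,q'$ bounded and $u$ measurable with values in $[0,\bar u]$. Suppose that, almost everywhere, $u=\bar u$ where $q>0$ and $u=0$ where $q<0$. Then $q\equiv0$. ▽

**Theorem 3.** Fix a circuit covered by Theorem 1 or Theorem 2. There are $C,\varepsilon_1>0$, depending on the circuit, such that
$$C^{-1}(\varepsilon+\nu)\le\mathcal E\le C(\varepsilon+\nu)$$
for all $0<\varepsilon\le\varepsilon_1$ and $0<\nu\le1$. ▽

*Proof.* The upper bound follows from Lemma 5, applied to the $\omega$-limit sets of both networks.

*The term $\nu$.* We claim that complete solutions of $\mathcal N_0$ satisfy $|x-\theta|=o(\nu)$, uniformly as $\varepsilon/\nu\to0$. By Lemma 5 and (5), their $q$ and $q'$ are uniformly bounded when $\varepsilon\le\nu$. By (4), so is $q''$.

Any sequence of such solutions with $\varepsilon/\nu\to0$ thus has a subsequence along which $b$ converges, $q$ converges locally in $C^1$, and $u$ converges weak-$*$. By (5) and (6), each component of the limit satisfies Lemma 6 with $\bar u=1$, so it vanishes. Time shifts of complete solutions are complete, so the claim follows from (5).

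Together with (3), this gives $\varepsilon_2>0$ such that $\mathcal E\ge a\theta_1\nu/2$ whenever $\varepsilon\le\varepsilon_2\nu$.

*The term $\varepsilon$.* The box $\{x_i\le1,\ d_i,c_i\le k_i\}$ is compact, convex and forward invariant. It therefore contains an equilibrium $(d^*,c^*,x^*)$ of $\mathcal N$. Equilibria do not depend on $\nu$. Letting $\nu\to0$ in Lemma 5 shows that $x^*\to\theta$ as $\varepsilon\to0$. Since $x^*=u^*$, we also have $d_1^*\to\theta_1/(1-\Theta)$.

Start both networks at this equilibrium, and take a complete solution in the $\omega$-limit set of $\mathcal N_0$. It satisfies $|x_1-x_1^*|\le\mathcal E$, and hence $|z_1-z_1^*|\le\mathcal E$.

If $d_1<d_1^*-k_1\mathcal E$, then $c_1=d_1-k_1z_1<c_1^*$, so $\nu\dot d_1\ge d_1^*-d_1$. This would make $d_1$ unbounded in backward time. Thus $d_1\ge d_1^*-k_1\mathcal E$ at all times. It follows that $u_1$, and therefore $x_1$, is at least $d_1^*/(1+d_1^*)-k_1\mathcal E$. We obtain
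$$(1+k_1)\mathcal E\ \ge\ \frac{d_1^*}{1+d_1^*}-x_1^*\ \longrightarrow\ \frac{\theta_1}{1-\Theta+\theta_1}-\theta_1>0 .$$

So $\mathcal E$ is at least a constant times $\varepsilon$ for small $\varepsilon$. This also covers the range $\varepsilon>\varepsilon_2\nu$, and the two bounds together prove the theorem. ∎

### B. Gains with diverging ratios

The lower bound of order $\nu$ cannot hold for unrestricted gains.

**Proposition 1.** Fix any $\nu>0$ and any positive $\theta$ with $\Theta<1$. Then
$$\limsup_{k_N\to\infty}\cdots\limsup_{k_2\to\infty}\ \limsup_{k_1\to\infty}\ \mathcal E=0 .\qquad\triangledown$$

*Proof.* Put $\bar u_j=1-\sum_{i<j}\theta_i$. Let $\mathcal M_j$ consist of the subsystems $i\ge j$ of (2), with
$$u_i=\frac{\bar u_jd_i}{1+\sum_{l\ge j}d_l}.$$
Let $\mathcal E_j$ be the supremum of $\max_{i\ge j}|x_i(0)-\theta_i|$ over its complete solutions, and put $\mathcal E_{N+1}=0$.

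Take complete solutions of $\mathcal M_j$ with $k_j\to\infty$ and the other gains fixed. They satisfy $0\le x_i\le1$, $|z_i|\le1$ and $d_i,c_i\le k_i$. Along a subsequence, $x_j$, $z_j$ and all variables of the subsystems $i>j$ converge locally uniformly, and $u_j$ converges weak-$*$.

By (5) and (6), the limit of $q_j$ satisfies Lemma 6 with $\bar u=\bar u_j>\theta_j$. Hence $x_j\to\theta_j$, and the weak limit of $u_j$ is $\theta_j$. For $i>j$,
$$u_i=(\bar u_j-u_j)\frac{d_i}{1+\sum_{l>j}d_l},$$
so the remaining variables converge to a complete solution of $\mathcal M_{j+1}$.

Thus $\limsup_{k_j\to\infty}\mathcal E_j\le\mathcal E_{j+1}$. Since $\mathcal M_1=\mathcal N$, iteration handles the perturbed network. Each nominal subsystem is the case $N=1$. ∎

### C. Three identical subsystems

In Section II, $\theta_i=r_0/100$ and $k_i=100/\varepsilon$. Theorems 1 and 3 apply to every sufficiently small $r_0>0$, and these references lie in the admissible range of [1]. For each fixed $\nu\in(0,1]$ and all small $\varepsilon$, the circuit has a periodic solution on which every protein swings at least $a\nu r_0$ above and below its set point.

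The assertion in [1, Sec. VI-C] that $\nu$ has no effect on NDD for this circuit therefore fails at small references. The theorems of [1], and the local stability result quoted there, are unaffected. For these references, a common gain can achieve $\mu$-NDD if $\nu$ is below one constant multiple of $\mu$, and only if it is below another.

## VII. Discussion and future work

For lightly loaded circuits without prescribed interactions and with fixed gain ratios, the RNA lifetime sets a floor on the decoupling error that higher gain cannot remove. The oscillation responsible for it comes from competition, since each subsystem alone becomes arbitrarily accurate as its gain grows. A designer can lower the floor by shortening the RNA lifetime or by separating the gains. The second option is the nested choice of gains that [1] introduces to handle prescribed interactions. Proposition 1 shows that it is useful even when there are none.

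Three questions remain open. We have not estimated $a$, $\eta_0$ or $\varepsilon_0$, and the values our constructions give may be very small. We do not know whether the floor exists at every load $\Theta<1$. Finally, we proved oscillation from an open set of initial states only for two subsystems and particular references, and we do not know whether it occurs for three identical subsystems.

## VIII. Appendix

### A. Proof of Lemma 1

It suffices to prove the conclusion for all late terms of any sequence $(\varepsilon_n,\nu_n)$ with $\varepsilon_n/\nu_n\to0$ and $b_n\to b$. Take the cycle for this $b$, with period $T$. Let $\xi^*$ be one of its points on the hyperplane $\{q_1=0\}$ in $(q,q')$-space. Let $\Pi$ be the Poincaré map over one period, and let $\mathcal B$ be a small closed ball about $\xi^*$ in that hyperplane.

Put $\mathcal C=\prod_i[0,\ell_i^{-1/2}]$. By (5) and Definition 2, each $(\xi,e)\in\mathcal B\times\mathcal C$ defines a state of $\mathcal N$ in $\mathcal D$. We claim that its solution $q$ converges in $C^1[0,T+1]$ to the relay solution through $\xi$, uniformly in $(\xi,e)$.

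Take any convergent sequence of such initial data. By (4), a subsequence of the solutions converges in $C^1$. By (5) and (6), the limit solves (7) on every interval where no component vanishes. Suppose that it agrees with the transversal relay solution, in position and velocity, up to time $t_0$. Then no component of either vanishes just after $t_0$, and both solve the same smooth equation there. So they agree beyond $t_0$, which proves the claim.

For large $n$, the zeros of each $q_i$ are therefore simple and close to those of the cycle. Following the solution to the zero of $q_1$ near $T$ defines a continuous return map $(\Pi_n,\Gamma_n)$ on $\mathcal B\times\mathcal C$. Here $\Pi_n\to\Pi$ uniformly, and $\Gamma_n$ takes values in $\mathcal C$ because $\mathcal D$ is invariant.

Let $S=(I-D\Pi(\xi^*))^{-1}$. The map $\xi\mapsto\xi+S(\Pi(\xi)-\xi)$ fixes $\xi^*$ and has zero derivative there. It therefore sends a small enough $\mathcal B$ into its interior. For large $n$, the map
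$$(\xi,e)\mapsto\big(\xi+S(\Pi_n(\xi,e)-\xi),\ \Gamma_n(\xi,e)\big)$$
then sends $\mathcal B\times\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, which gives a periodic solution of $\mathcal N$.

If $\mathcal B$ is small and $n$ is large, then $|q_i'|>2a\theta_i$ at each zero of $q_i$, and both signs of $q_i'$ occur. Since $\nu/(1+\nu)\ge\nu/2$, relation (5) gives (3).

If the cycle is stable, choose $\mathcal B$ as a ball in a norm for which $\Pi$ contracts near $\xi^*$. For large $n$, the return map itself then sends $\mathcal B\times\mathcal C$ into itself, so every solution from this set satisfies (3). The set has nonempty interior in the hyperplane $\{d_1=c_1\}$, and the flow crosses it transversally. Its forward orbits therefore contain an open set. ∎

### B. Proof of Lemma 2

In (9), the energy $E_i=(Q_i')^2/2+Q_i^+$ changes only during a burst, at rate $(1-U_i)Q_i'$. We call $\sqrt{2E_i}$ the speed of subsystem $i$ at all times.

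*Handovers.* Let subsystem 1 be in a burst with speed $v_1$. Let subsystem 2 enter with speed $v_2$, a short time $h$ before subsystem 1 would exit if left alone. We call this a *handover* of size $h$. Writing $Q(ht)=hy(t)$ gives
$$y''=-hU(y),\qquad y(0)=(v_1-h/2,\ 0),\qquad y'(0)=(h-v_1,\ v_2).$$

This problem is smooth through $h=0$, up to the time $1+O(h)$ at which $y_1$ vanishes. The energy changes are
$$\Delta E_1=h\int U_2\,dy_1,\qquad \Delta E_2=h\int U_1\,dy_2 .$$
At $h=0$ we have $y=(v_1(1-t),v_2t)$. So the speeds change by $hZ+O(h^2)$, where $Z=(-g,1-g)$ and
$$
g=\int_0^1\frac{Rt\,dt}{1-t+Rt}=\frac{R(R-1-\log R)}{(1-R)^2}\in(0,1),\qquad R=\frac{\gamma_2v_2}{\gamma_1v_1},
$$
with $g=1/2$ at $R=1$. The exchange ratio $\Psi(v,h)=-\Delta E_1/\Delta E_2$ is smooth near $h=0$, and
$$\Psi(v,0)=\frac{\gamma_2}{\gamma_1}\,\frac{g}{R(1-g)} .$$

*Two handovers differ from one.* Compare two successive handovers of size $h$ with a single handover of size $2h+O(h^2)$ that gives subsystem 2 the same energy up to $O(h^3)$. Expanding $\Psi$ shows that the energies lost by subsystem 1 differ by

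$$
v_2(1-g)\,h^2\,\big(Z\cdot\nabla_v\Psi-2\partial_h\Psi\big)(v,0)+O(h^3).\tag{17}
$$

We show that the coefficient of $h^2$ is nonzero when $v_1=1$ and $v_2$ is small. For $h>0$, let $\mathcal A_h$ be the region enclosed by the curve $y$ and the two axes. Green's formula gives
$$-\int U_2\,dy_1=\iint_{\mathcal A_h}\partial_2U_2,\qquad \int U_1\,dy_2=\iint_{\mathcal A_h}\partial_1U_1 .$$
The axes contribute nothing, and neither does the origin because $U$ is bounded. Both integrands are positive and homogeneous of degree $-1$.

Integrating the equation for $y$ twice gives
$$|y_1/v_1+y_2/v_2-1|\le\beta,\qquad \beta=h(1/v_1+g/v_2)+O(h^2).$$
So $\mathcal A_h$ lies between the dilates $(1\pm\beta)\mathcal A_0$ of the triangle $\mathcal A_0$. Each double integral is then within a factor $1\pm\beta$ of its value at $h=0$. With $v_1=1$ and $v_2\to0$, this yields
$$|\partial_h\log\Psi(v,0)|\le2(1+g/v_2)=O(\log(1/v_2)).$$

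On the other hand, the formula for $g$ gives $d\log\Psi/d\log R\sim-1/\log(1/R)$ at $h=0$. Therefore
$$Z\cdot\nabla_v\log\Psi(v,0)=\Big(g+\frac{1-g}{v_2}\Big)\frac{d\log\Psi}{d\log R}\sim-\frac1{v_2\log(1/v_2)} .$$
This term dominates for small $v_2$. Fix such $v_1,v_2$, set $v_3=\dots=v_N=1$, and let $\mathcal K$ be a compact neighborhood of $v$ in the positive orthant.

*Chains.* For $h\in\mathbb R^{N-1}$ near $0$, let $\Phi(\cdot,h)$ be the composition of the handovers $1\to2,\dots,N-1\to N$ with sizes $h_1,\dots,h_{N-1}$. For small positive $h$, it describes a collision in which only consecutive bursts overlap.

The vector $Z_i=\partial_{h_i}\Phi(v,0)$ has a negative entry in position $i$, a positive entry in position $i+1$, and zeros elsewhere. Some positive covector therefore annihilates all the $Z_i$. Hence $v,Z_1,\dots,Z_{N-1}$ is a basis, and the same holds at every point of $\mathcal K$.

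The gap between the entries of $i$ and $i+1$ equals a function of the entry speeds and $h_1,\dots,h_{i-1}$, minus $h_i$. So $h\mapsto\tau$ is a local diffeomorphism, and chains with small positive $h$ are regular. The time reversal of such a chain is a chain in the opposite order with small positive sizes. It is regular for the same reason.

*Closing the loop.* By the implicit function theorem, the equation
$$\Phi(\Phi(v,h),h)=\lambda\,\Phi(v,\tilde h)$$
has a smooth solution $\tilde h=2h+O(|h|^2)$, $\lambda=1+\mathcal Q(h)+O(|h|^3)$, where $\mathcal Q$ is a quadratic form.

Suppose that $\mathcal Q=0$, and take $h=(t,0,\dots,0)$. If $N\ge3$, coordinates $N,\dots,3$ give in turn $\tilde h_{N-1},\dots,\tilde h_2=O(t^3)$. For every $N\ge2$, the first two coordinates then say that two handovers agree with one up to $O(t^3)$. This contradicts (17).

So $\mathcal Q$ is nonzero on some positive vector. For small positive multiples $h$ of that vector, $\tilde h$ is positive and $\lambda\ne1$. Apply the chain $h$ twice, followed by the time reversal of the chain $\tilde h$ scaled by $\lambda$. These three regular collisions carry $v$ to $\lambda v$. If $\lambda<1$, reverse the whole sequence in time. In either case the factor exceeds $1$, and it tends to $1$ as $h\to0$. ∎

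### C. Proof of Lemma 3

Write $y(\sigma+wt)=w^2Y(t)$. Then
$$Y''+\chi\omega^2(1+\omega t)^{-2}Y=1,\qquad Y(0)=0,\qquad Y'(0)=-1 .$$
The next zero is simple, so its time and speed are smooth in $(\omega,\chi)$. Replacing the coefficient of $Y$ by $\chi\omega^2$ changes them by $O(\omega^3)$. The constant-coefficient solution returns with speed $1$ at time $2-2\chi\omega^2/3+O(\omega^4)$. This proves (i).

With $w=W/(2n)$, one flight acts as
$$(\sigma,W)\mapsto\big(\sigma+W/n+O(W^3/n^3),\ W+O(W^4/n^3)\big).$$
Its Jacobian is $\begin{pmatrix}1&1/n\\0&1\end{pmatrix}+O(n^{-3})$. Summing at most $n$ increments, and multiplying at most $n$ Jacobians, proves (ii). ∎

### D. Proof of Lemma 4

Take $\tau$ near $1$ and $\rho>0$ small. When subsystem 2 enters, $Q_1=H:=\tau-\tau^2/2$ and $Q_1'=1-\tau$. During the overlap, put $S=Q_1+Q_2$ and $p=-S'$. Then $Q_i''=-Q_i/S$ and $p'=1$. There are two conserved quantities:
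$$p^2+2S=V^2:=1+2\rho(1-\tau)+\rho^2,\qquad Q_1Q_2'-Q_2Q_1'=\rho H .$$

Thus $(Q_2/S)'=\rho H/S^2$. The integral of $S^{-2}$ diverges at the zero of $S$, so $Q_2/S$ increases to $1$ while $S>0$. Subsystem 1 therefore exits first, transversally, and at that time $S=\rho H/v_1^o$.

Integrate over the overlap, using the identity
$$\frac{V^2}{S^2}=\frac{d}{dt}\Big[\frac pS+\frac1V\log\frac{(V+p)^2}{2S}\Big].$$
With $p_0=\tau-1-\rho$, and $p_1$ the value of $p$ at the exit, this gives

$$
V^2=p_1v_1^o-p_0\rho+\frac{\rho H}{V}\log\frac{v_1^o(V+p_1)^2}{\rho\,(V+p_0)^2},\qquad p_1^2=V^2-\frac{2\rho H}{v_1^o}.\tag{18}
$$

Take the positive root for $p_1$, and regard $\varrho=\rho\log\rho$ as an independent variable. Equation (18) is then analytic near $v_1^o=1$, $\rho=\varrho=0$, $\tau=1$. At $\rho=\varrho=0$, it reads $v_1^o=1$. So it has a solution that is analytic in $(\rho,\varrho,\tau)$. This solution describes the actual exit, because $Q_2/S$ is strictly increasing and reaches $1$ only once.

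Let $\psi=v_1^o-p_1$ be the value of $Q_2'$ at that exit. Expanding (18) gives
$$
\begin{aligned}
v_1^o&=1-\rho H\Big(\log\frac4{\rho\tau^2}-1\Big)+O(\rho^2\log^2\rho),\\
\psi&=-\rho(1-\tau)-\rho H\Big(\log\frac4{\rho\tau^2}-2\Big)+O(\rho^2\log^2\rho).
\end{aligned}
$$

Subsystem 2 finishes its burst alone, so $(v_2^o)^2=\psi^2+2\rho H/v_1^o$ and $t_2^o-t_1^o=\psi+v_2^o$. Hence
$$\rho^o=\sqrt{2\rho H}\,\big(1+O(\rho\log^2\rho)\big),\qquad \tau^o=\rho^o+\psi/v_1^o .$$
By analyticity in $(\rho,\varrho,\tau)$, all these remainders keep their order under $\partial_\tau$, $\partial_\tau^2$ and $\rho\partial_\rho$.

The function $H$ has a nondegenerate maximum at $\tau=1$. So $\partial_\tau\rho^o$ vanishes on a continuous curve $\tau=1+O(\rho\log^2\rho)$, where $\partial_\tau^2\rho^o<0$. Along this curve, as $\rho\to0$,
$$\partial_\tau v_1^o\sim\rho,\qquad \partial_\tau\tau^o\sim2\rho,\qquad \partial_\rho\rho^o\sim\frac{\rho^o}{2\rho},\qquad \frac{\rho^o}{\rho}\to\infty .$$
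Choose a small $\rho$ at which $\rho^o/\rho$ is an integer. ∎

### E. Proof of Lemma 5

On a complete solution of $\mathcal N$, each $x_i$ and the sum $\bar x=\sum_ix_i$ lie in $[0,1]$ and have derivatives of modulus at most $1$. The function $f_i=z_i+x_i-\theta_i$ obeys $\nu\dot f_i=-f_i+\nu\dot x_i$. Hence $|f_i|\le\nu$ and $|\sum_if_i|\le\nu$.

Let $W=x_i+\nu d_i/k_i$, so that $x_i\le W\le x_i+\nu$. Since $u_i\le d_i$,
$$\dot W\le\theta_i-x_i+d_i(1-\ell_ic_i).$$
Suppose that $W\ge\theta_i+2\nu+1/(\ell_ik_i)$. Then $z_i\le-1/(\ell_ik_i)$, so $\ell_ic_i\ge1$ and $\dot W\le-\nu$. This would make $W$ unbounded in backward time. Therefore
$$x_i\le\theta_i+2\nu+1/(\ell_ik_i).$$

Now let $k=\min_ik_i$, and suppose that $\bar x\le\Theta-\nu-\Theta/((1-\Theta)k)$. Then
$$\sum_id_i\ge k\sum_iz_i\ge\Theta/(1-\Theta).$$
So $\sum_iu_i\ge\Theta$ and $\dot{\bar x}\ge\nu$, which again contradicts boundedness in backward time.

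Subtracting the upper bounds on $x_j$, $j\ne i$, from the resulting lower bound on $\bar x$ gives the lower bound on $x_i$. Each subsystem of $\mathcal N_0$ is the case $N=1$. ∎

### F. Proof of Lemma 6

The function
$$\mathcal H=(q')^2/2+bq^2/2+\bar uq^+-\theta q$$
is nonnegative and vanishes only at $q=q'=0$. Since $q'=0$ almost everywhere on $\{q=0\}$, we have $\mathcal H'=-(q')^2$ almost everywhere. As $\mathcal H$ is bounded and $q'$ is Lipschitz, $q'\to0$ as $t\to-\infty$.

Suppose that $|q(t_n)|$ stays bounded away from $0$ along a sequence $t_n\to-\infty$. For large $n$, $q$ keeps its sign on $[t_n,t_n+1]$. On that interval, $q''+q'$ has constant sign and modulus at least $\min(\theta,\bar u-\theta)$. But its integral there tends to $0$, a contradiction.

Hence $\mathcal H\to0$ as $t\to-\infty$. Since $\mathcal H$ is nonnegative and nonincreasing, it vanishes identically. ∎

## References

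[1] Y. Qian and D. Del Vecchio. Robustness of networked systems to unintended interactions with application to engineered genetic circuits. arXiv:2009.04098, 2020.

[2] A. Gyorgy et al. Isocost lines describe the cellular economy of genetic circuits. *Biophys. J.*, 109, 2015.

[3] Y. Qian, H.-H. Huang, J. I. Jiménez, and D. Del Vecchio. Resource competition shapes the response of genetic circuits. *ACS Synth. Biol.*, 6, 2017.

[4] Y. Qian and D. Del Vecchio. Mitigation of ribosome competition through distributed sRNA feedback. In *Proc. IEEE Conf. Decision and Control*, 2016.

[5] H.-H. Huang, Y. Qian, and D. Del Vecchio. A quasi-integral controller for adaptation of genetic modules to variable ribosome demand. *Nat. Commun.*, 9, 2018.

[6] C. Briat, A. Gupta, and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Syst.*, 2, 2016.

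[7] Y. Qian and D. Del Vecchio. Realizing "integral control" in living cells: how to overcome leaky integration due to dilution? *J. R. Soc. Interface*, 15, 2018.

[8] D. Del Vecchio. Control systems for synthetic biology and a case-study in cell fate reprogramming. arXiv:2601.20135, 2026.

[9] M. K. Wafi, A. C. B. de Oliveira, and E. D. Sontag. Boundedness of solutions in feedback systems with antithetic controllers. arXiv:2604.27290, 2026.

[10] W. Jongeneel. First-order plants are globally asymptotically stable under antithetic feedback. arXiv:2610.06608, 2026.

[11] N. Olsman, A.-A. Baetica, F. Xiao, Y. P. Leong, R. M. Murray, and J. C. Doyle. Hard limits and performance tradeoffs in a class of antithetic integral feedback networks. *Cell Syst.*, 9, 2019.

[12] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map: the concept of anti-integrability. *Physica D*, 43, 1990.

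[13] S. V. Bolotin and R. S. MacKay. Periodic and chaotic trajectories of the second species for the $n$-centre problem. *Celest. Mech. Dyn. Astron.*, 77, 2000.

[14] V. Gelfreich, V. Rom-Kedar, K. Shah, and D. Turaev. Robust exponential acceleration in time-dependent billiards. *Phys. Rev. Lett.*, 106, 2011.

[15] T. Post, H. W. Capel, G. R. W. Quispel, and J. P. van der Weele. Bifurcations in two-dimensional reversible maps. *Physica A*, 164, 1990.

[16] A. S. Gonchenko, S. V. Gonchenko, A. O. Kazakov, and D. V. Turaev. On the phenomenon of mixed dynamics in Pikovsky–Topaj system of coupled rotators. *Physica D*, 350, 2017.

[17] M. Bramson. Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks. *Queueing Syst.*, 23, 1996.
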